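# Square-Root and Cube-Root Limits for Deterministic Posted Price Schemes in Totally Asynchronous Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a nonlinear resource allocation problem (RAP), sources divide their supplies among tasks with concave utilities. Asynchronous RAP Auction comes arbitrarily close to the optimum under unbounded delays, using tasks that answer the bids they receive. We determine, up to constant factors, how much utility is lost in the limit when tasks only post their marginal prices, without time stamps. The results cover all deterministic schemes that start from the zero allocation, on networks where each source has at most $\Delta$ tasks. If sources know only their own data and share no clock, the best worst-case approximation factor is $\Theta(\Delta^{1/2})$, even when prices arrive in order. If one coordinator knows the network and sets all flows, and prices may arrive out of order, it is $\Theta(\Delta^{1/3})$. Both lower bounds allow unlimited memory and computation, and use unit gains and piecewise linear costs.

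## I. INTRODUCTION

Nonlinear resource allocation problems ask how divisible resources should be shared among tasks with diminishing returns. They arise in search, sensor management, production planning and market equilibrium. Each task has a natural price, its marginal utility, and a distributed method can use these prices to steer the resources.

Bangla and Castañón introduced RAP Auction for such problems [1] and then gave a totally asynchronous version [2]. In this model [3], delays are arbitrary as long as old information eventually disappears. For finite positive prices, their auction ends within $\varepsilon$ times the total supply of the optimum, without differentiability or strict convexity. Its tasks do two things: they broadcast prices, and they accept, reject or return the flow offered to them.

Many distributed methods use only the first of these. In gradient projection routing [4], for example, sources set their own flows from observed marginal costs, and the method converges when delays are bounded. For smooth problems, gradient methods also tolerate polynomially growing delays if the step size is tuned to the growth rate [5], and they can adapt to delays measured by time stamps [6]. Known negative results concern restricted dynamics, such as linear iterations [7] or rules with bounded recall [8]. They leave room for a better rule, perhaps with a long memory, that matches the auction using posted prices alone.

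In this paper we show that no deterministic rule does so, and we find the order of the loss. Let $\Delta$ bound the number of tasks adjacent to a source. Start from the zero allocation, as in [2], and compare the optimal utility with the limit inferior of the utility in force.

- For *local* schemes, whose sources know only their own data and share no clock, the best factor lies between $\sqrt{\Delta/2}$ and $4\sqrt\Delta+2$. The lower bound holds even if prices arrive in order. The upper bound needs no memory.
- For *coordinated* schemes, with prices arriving in any order, the best factor lies between $\Delta^{1/3}$ and $12\Delta^{1/3}$. The lower bound needs only one source.

To our knowledge, these are the first matching approximation bounds for arbitrary deterministic rules under this kind of feedback. The hard instances have piecewise linear costs, and the ratio between their positive prices is at least exponential in $\Delta$. In the local bound, the size of the network depends on the scheme. Both lower bounds extend to strictly convex costs when prices have finite precision. A weaker bound, still unbounded in $\Delta$, holds when the scheme may choose the initial allocation.

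Our proofs use three familiar ideas. Repeating an observation until a learner commits goes back to Gold [9]. Replaying old messages is standard in lower bounds for communication protocols [10]. Selecting the least index that acts infinitely often comes from priority arguments in computability theory.

Section II states the problem. Section III defines posted price schemes and gives two of them. Section IV proves their guarantees, Section V proves the lower bounds, and Section VI concludes.

## II. NONLINEAR RESOURCE ALLOCATION

Let $G=(W,T,E)$ be a finite bipartite graph with sources $W$, sinks $T$ and no isolated nodes. Source $i$ has supply $s_i>0$, neighbors $T_i$ and degree $d_i=\#T_i\le\Delta$. Arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has neighbors $W_j$ and a non-increasing convex cost $f_j$ on $[0,\infty)$ with finite right derivative at $0$.

We work with the utility $u_j=f_j(0)-f_j$, which is concave, non-decreasing and zero at $0$. The RAP is

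$$\text{maximize}\quad U(z):=\sum_{j\in T}u_j(z_j) \tag{1a}$$

$$\text{subject to}\quad \sum_{j\in T_i}x_{ij}=s_i\quad\forall i\in W,\qquad x\ge0, \tag{1b}$$

$$\sum_{i\in W_j}c_{ij}x_{ij}=z_j\quad\forall j\in T. \tag{1c}$$

We call $x$ the flow and $z$ the demand. An optimal pair is denoted by $(x^*,z^*)$ and its utility by $U^*$.

The price function $\Phi_j$ is the right derivative of $u_j$. It is non-negative and non-increasing. For $y,z\ge0$ and $\lambda\ge1$, concavity gives

$$z\,\Phi_j(z)\le u_j(z), \tag{2}$$

$$u_j(\lambda z+y)\le\lambda u_j(z)+\Phi_j(\lambda z)\,y. \tag{3}$$

We write

$$L_j:=\sum_{i\in W_j}c_{ij}s_i/d_i$$

for the demand at $j$ when all sources split their supplies evenly. Let $Z$ be the set of demands of flows $x\ge0$ with $\sum_jx_{ij}\le s_i$ for all $i$. This polytope is closed under lowering coordinates toward zero, and every $z\in Z$ satisfies $z_j\le\Delta L_j$.

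## III. ASYNCHRONOUS POSTED PRICE SCHEMES

Time takes the values $t=0,1,2,\dots$, and we use the following notation:

- $x(t)$, $z(t)$: flow and demand in force at time $t$, with $x(0)=0$,
- $p_j(t)=\Phi_j(z_j(t))$: price posted by sink $j$ at time $t$,
- $\tau_{ij}(t)\in\{0,\dots,t\}$: posting time of the price of $j$ that source $i$ reads at time $t$.

When source $i$ *acts* at time $t$, it receives the *reading* $(p_j(\tau_{ij}(t)))_{j\in T_i}$ and chooses flows $x_{ij}(t+1)$ satisfying (1b). It does not learn the posting times. Its flows stay fixed between actions. The action times and posting times form the *schedule*, which is *admissible* if it satisfies the usual conditions of total asynchronism.

*Assumption 1:* Every source acts infinitely often.

*Assumption 2:* For every arc, $\tau_{ij}(t)\to\infty$ along the action times of $i$.

A schedule is *in order* if every $\tau_{ij}$ is non-decreasing. We consider two kinds of deterministic schemes. Neither is told the costs.

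- In a *local scheme*, the flows of a source are a function of $\Delta$, its name, its supply, its list of gains and all its readings so far. Names are arbitrary distinct positive integers.
- In a *coordinated scheme*, one agent knows $G$, the supplies and the gains. At every time $t$ it reads one price $p_j(\tau_j(t))$ from each sink, where $\tau_j(t)\le t$ and $\tau_j(t)\to\infty$. It then chooses all flows as a function of its readings so far.

A scheme has *factor* $\alpha\ge1$ if

$$\liminf_{t\to\infty}U(z(t))\ge U^*/\alpha$$

for every instance with source degrees at most $\Delta$ and every admissible schedule.

The first scheme uses only the latest reading $\hat p_{ij}$ of each source. In both procedures, ties are broken by a fixed rule.

**Local Procedure:**

1) Let $k_i=\lceil\sqrt{d_i}\,\rceil$, and let $A_i$ consist of the $k_i$ sinks with the largest values $c_{ij}\hat p_{ij}$.
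2) Send $s_i/(2d_i)$ to every sink in $T_i$, and a further $s_i/(2k_i)$ to every sink in $A_i$.

The second scheme uses the latest reading $\hat p_j$ and the least price $\underline p_j$ read from $j$ so far. Put $r=\Delta^{1/3}$.

**Coordinated Procedure:**

1) Let $x^v$ send the whole supply of each source $i$ to a sink maximizing $c_{ij}\underline p_j$. Its demand $v$ maximizes $\sum_j\underline p_jz_j$ over $Z$.
2) Find $y\in Z$ maximizing
$$\sum_j\hat p_j\Big(y_j-\frac{y_j^2}{2rL_j}\Big),$$
and set $A=\{j:y_j\ge rL_j/2\}$.
3) Let $x^A$ be a flow within the supplies whose demand is $rL_j/2$ on $A$ and zero elsewhere. It exists because $y\in Z$. Use the same flow whenever the same set $A$ occurs.
4) Allocate $x^A/3+x^v/(3r)$. Each source has at least a third of its supply left, and splits that remainder evenly over its arcs.

## IV. GUARANTEES

*Proposition 1:* The Local Procedure has factor $4\sqrt\Delta+2$.

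*Proof:* Put $\lambda=1+\sqrt\Delta$. Since $d_i/k_i\le\sqrt\Delta$, we have $L_j/2\le z_j(t)\le\lambda L_j/2$ once every source has acted. By Assumptions 1 and 2, at all sufficiently late times the latest readings satisfy

$$\Phi_j(\lambda L_j/2)\le\hat p_{ij}\le\Phi_j(L_j/2). \tag{4}$$

Let $z$ be the demand at such a time. Write $z_j^*=z_j'+z_j''$, where $z_j'$ comes from the sources with $j\in A_i$. These sources currently send at least $s_i/(2k_i)\ge s_i/(2\lambda)$ to $j$, so $z_j'\le2\lambda z_j$. By (3) and the first inequality in (4),

$$U^*\le2\lambda U(z)+\sum_i\sum_{j\in T_i\setminus A_i}x^*_{ij}\,c_{ij}\hat p_{ij}.$$

For $j\notin A_i$, the choice of $A_i$ gives

$$c_{ij}\hat p_{ij}\le\frac1{k_i}\sum_{l\in T_i}c_{il}\hat p_{il}\le\frac{\sqrt\Delta}{d_i}\sum_{l\in T_i}c_{il}\Phi_l(L_l/2).$$

The double sum is therefore at most $\sqrt\Delta\sum_lL_l\Phi_l(L_l/2)$, which is at most $2\sqrt\Delta\,U(z)$ by (2). ∎

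*Proposition 2:* The Coordinated Procedure has factor $12\Delta^{1/3}$.

*Proof:* Every demand produced by the procedure has the form

$$z_j=\frac{rL_j}{6}\mathbf 1[j\in A]+\frac{v_j}{3r}+e_j,\qquad \frac{L_j}3\le e_j\le L_j. \tag{5}$$

Since $v_j\le r^3L_j$, the demand at $j$ never exceeds $\frac32r^2L_j$. Hence

$$\underline p_j\ge\Phi_j\big(\tfrac32r^2L_j\big). \tag{6}$$

The procedure uses finitely many flows, so finitely many prices are ever posted. Thus $\underline p$ and $v$ are eventually constant. Put $b_j=L_j/3+v_j/(3r)$ for the final $v$. By (5), all late demands at $j$ lie in $[b_j,9rb_j]$. By Assumption 2, all late readings satisfy

$$\Phi_j(9rb_j)\le\hat p_j\le\Phi_j(b_j). \tag{7}$$

Fix such a reading, and let $y$, $A$ and $z$ be computed from it. From (2), (7) and $\underline p\le\hat p$,

$$r\sum_j\hat p_jL_j+\sum_j\underline p_jv_j\le3r\sum_j\hat p_jb_j\le3rU(z). \tag{8}$$

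Next let $g_j=\hat p_j(1-y_j/(rL_j))$ be the gradient of the objective in Step 2. We have $g_j\ge0$, since otherwise lowering $y_j$ would improve that objective. For $j\notin A$ we have $g_j\ge\hat p_j/2$. Optimality of $y$ then gives

$$\frac12\sum_{j\notin A}\hat p_jz_j^*\le\sum_jg_jz_j^*\le\sum_jg_jy_j\le\frac r4\sum_j\hat p_jL_j. \tag{9}$$

If $j\in A$, then $9rz_j\ge\frac32r^2L_j$, so $\Phi_j(9rz_j)\le\underline p_j$ by (6). For every $j$, (7) gives $\Phi_j(9rz_j)\le\hat p_j$. Using (3), then Step 1 and (9), and finally (8), we obtain

$$\begin{aligned}U^*&\le9rU(z)+\sum_{j\in A}\underline p_jz_j^*+\sum_{j\notin A}\hat p_jz_j^*\\&\le9rU(z)+\sum_j\underline p_jv_j+\frac r2\sum_j\hat p_jL_j\;\le\;12rU(z).\end{aligned}$$

∎

## V. LOWER BOUNDS

All gains in this section equal one. A sink with utility $w\min\{z,a\}$ is said to have *cap* $a$. It posts $w$ when $z<a$ and $0$ otherwise.

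Both proofs first generate readings in response to the scheme. They then construct a fixed instance and an admissible schedule that produce those readings. Since the scheme is deterministic, it makes the same choices on that instance.

### A. Coordinated schemes

*Proposition 3:* Every coordinated scheme has factor at least $\Delta^{1/3}$, even on instances with one source, unit gains and piecewise linear costs. If the scheme may also choose $x(0)$, its factor is still $\Omega\big((\log\Delta/\log\log\Delta)^{1/3}\big)$.

*Proof:* The first claim is trivial for $\Delta=1$. Otherwise apply Lemma 1 below with $n=\Delta$ and let $\kappa\to0$.

For the second claim, take the largest $n$ with $(2n)^{n+2}<\Delta$, and put $\kappa=1/(2n)$. Consider one source of supply $1$ with $\Delta$ sinks. Each of the $n$ sinks with the least initial flow receives at most $2/\Delta<\kappa^{n+1}/n$. Give the other sinks zero utility, and regard flow sent to them as held back. Lemma 1 then bounds the factor below by $n^{1/3}/2$, and $n=\Theta(\log\Delta/\log\log\Delta)$. ∎

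*Lemma 1:* Let $n\ge2$ and $0<\kappa<1$, and put

$$\theta=n^{-1/3},\qquad w_k=\kappa^k,\qquad\eta=\kappa^{n+1}/n.$$

Consider one source of supply $1$ and $n$ sinks with utilities $w_k\min\{z,a_k\}$ and initial demands below $\eta$. For every coordinated scheme, even one that holds back supply, there are caps $a_k\in\{\eta,\theta^2,\theta,2\}$ and an admissible schedule with

$$\liminf_{t\to\infty}U(z(t))\le(\theta+2\kappa/\theta^2)\,U^*.$$

*Proof:* Call sink $j$ *starved* if $a_j\ge\theta^2$, all $k<j$ have cap $\eta$, and $z_j(t)\le\theta\min\{a_j,1\}$ infinitely often. In that case the other sinks contribute at most $n\eta+\kappa w_j\le2\kappa w_j$, while

$$U^*\ge w_j\min\{a_j,1\}\ge w_j\theta^2.$$

So it suffices to produce a starved sink.

Divide time into phases, each with a target sink and a goal. Phase $k\le n$ has target $k$ and goal $\theta$. Every later phase has goal $\theta^2$, and its target is a sink whose demand at the start of the phase is at most $1/n=\theta^3$. A phase ends, and the next begins, at the first time after its start at which the demand of its target is at least the goal.

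At time $t$, the reading from sink $k$ is $w_k$ if $k$ is the target, or has not yet been a target, or has $z_k(t)<\eta$. Otherwise the reading is $0$.

Once caps are chosen, let $\tau_k(t)$ be the latest time up to $t$ at which $k$ posted the value read. This defines an admissible schedule provided that

(i) each value has been posted by the time it is read, and

(ii) each value read infinitely often is posted infinitely often.

The value $w_k$ is posted at time $0$. The value $0$ is read only after phase $k$ has ended, and it is posted at the end of that phase if $a_k\le\theta$. Thus (i) holds whenever $a_k\le\theta$ or phase $k$ is never completed. Condition (ii) holds at any sink of cap $\eta$ whose last phase as a target has ended, since its readings are then its current prices.

There are three cases.

1) *Some phase $j\le n$ never ends.* Give cap $\eta$ to the sinks $k<j$ and cap $2$ to the rest. The latter always post $w_k$, which is what is read. Eventually $z_j(t)<\theta$, so $j$ is starved.

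2) *A later phase, with target $j$, never ends.* Give $j$ cap $\theta$ and all other sinks cap $\eta$. Eventually $z_j(t)<\theta^2$, so $j$ posts the value $w_j$ being read, and it is starved.

3) *Every phase ends.* Let $J$ be the set of sinks targeted infinitely often. Give these cap $\theta^2$ and the others cap $\eta$. Each $k\in J$ posts $w_k$ at the start of each of its later phases and $0$ at the end, so (ii) holds. The sink $j=\min J$ has demand at most $\theta^3=\theta a_j$ infinitely often, so it is starved. ∎

### B. Local schemes

A local source cannot tell whether a price change was caused by its own flow or by other sources before it started. This raises the exponent and removes the need for reordering.

*Proposition 4:* Every local scheme has factor at least $\sqrt{\Delta/2}$, even on instances with unit gains and piecewise linear costs under in-order schedules.

*Proof:* Suppose that a local scheme has factor $\alpha<\sqrt{\Delta/2}$ in this setting. Put $\theta=\sqrt{2/\Delta}$, so that $\theta<1/\alpha\le1$ and $1/\Delta=\theta^2/2$. Fix $\kappa\in(0,1)$ with

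$$\theta+4\kappa/\theta<1/\alpha, \tag{10}$$

and let $w_k=\kappa^k$ for $1\le k\le\Delta$. This hypothesis and notation remain in force in Lemmas 2–4.

A *full source* has $\Delta$ numbered arcs. Auxiliary sources receive unused names. Each schedule below has a finite preparation, after which all sources act at every time and read current prices unless stated otherwise. We use two notions.

- A *spent sink* with parameters $(w,n,\delta)$ is a sink with some auxiliary nodes and a finite preparation. Together they have utility at most $2\delta$ under any flow. During the preparation, the postings of the sink contain $n$ successive pairs $0,w$ as a subsequence. Afterwards it always posts $0$.
- Consider an infinite sequence of readings whose $k$th entries lie in $\{0,w_k\}$. It *points to $j$* if entry $j$ is eventually $w_j$, each entry $k<j$ is eventually $0$, and each entry $k>j$ is either eventually $0$ or always $w_k$. A name is *slow at $j$* if, on some sequence pointing to $j$, the full source with that name and supply $1$ eventually keeps its flow on arc $j$ below $\theta/2$.

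A source that starts after the preparation of a spent sink can read from it, in order, any sequence over $\{0,w\}$ that vanishes after its $n$th term. It takes the first $n$ terms from the $n$ pairs and then reads current prices. Lemma 3 constructs spent sinks for all $w\in(0,1)$, $n\ge1$ and $\delta>0$. Lemma 4 shows that only finitely many names are slow at some arc.

Take a full source of supply $1$ whose name is nowhere slow, and feed it readings in phases. Phase $k\le\Delta$ has target arc $k$. Each later phase targets an arc whose current flow is at most $1/\Delta$. Entry $k$ of the reading is $w_k$ if $k$ is the target or has not yet been a target, and is $0$ otherwise. A phase ends with its first action that puts at least $\theta/2$ on the target. An endless phase would make the name slow at that target, so every phase ends.

Let $J$ be the set of arcs targeted infinitely often. For $k\notin J$, entry $k$ is eventually zero, and we attach arc $k$ to a spent sink that supplies these entries. The source starts after all spent sinks are prepared.

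For $k\in J$, attach arc $k$ to a sink with utility $w_k\min\{z,\theta/2\}$ and no other neighbor. This sink posts $w_k$ at time $0$ and at the start of every later phase with target $k$, since $1/\Delta<\theta/2$. It posts $0$ at the end of every phase with target $k$. Reading the most recent of these postings reproduces entry $k$, and is in order and admissible.

Let $j=\min J$, and choose $\delta$ with $2\Delta\delta\le\kappa w_j$. At the start of infinitely many phases with target $j$,

$$U(z)\le w_j/\Delta+\kappa w_j+2\Delta\delta\le w_j(\theta^2/2+2\kappa).$$

Since $U^*\ge w_j\theta/2$, the utility is at most $(\theta+4\kappa/\theta)U^*$ infinitely often. By (10), this contradicts the assumed factor. ∎

For the lemmas, put $\pi_k=\kappa^{k-\Delta}$, so that $\pi_1>\dots>\pi_\Delta=1$. A *filler* is a source with one arc. From its first action on, it sends its whole supply along that arc. A *stub* of price $\pi$ is a sink with utility $\pi\min\{z,\beta\}$, together with a filler of supply $\beta$ that acts at time $0$. It posts $\pi$ at time $0$ and $0$ thereafter. Choosing $\beta$ small makes its supply and utility as small as we wish.

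*Lemma 2:* Every full source, with any name and any supply $s>0$, has a *tour*. This is a finite sequence of readings in nonempty blocks $1,\dots,\Delta$, such that every reading in block $k$ equals

$$(0,\dots,0,\pi_k,\dots,\pi_\Delta),$$

and the flow on arc $k$ at the end of block $k$ is at least $\theta s$.

*Proof:* Suppose the first $k-1$ blocks have been built, but repeating the $k$th reading never brings the flow on arc $k$ up to $\theta s$. Attach each arc $l<k$ to a stub of price $\pi_l$, and each arc $l\ge k$ to a sink with utility $\pi_lz$. The whole infinite sequence can be read from these sinks under an admissible in-order schedule.

Make the total utility of the stubs at most $\kappa\pi_ks$. The sinks $l>k$ also contribute at most $\kappa\pi_ks$. So eventually $U(z)\le(\theta+2\kappa)\pi_ks$, whereas $U^*\ge\pi_ks$. This is impossible by (10). ∎

We now use tours of very small sources to create a long history of price changes at one sink.

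*Lemma 3:* Let $w\in(0,1)$, $n\ge1$, $\delta>0$ and $m\ge0$. There are a sink $q$, a number $a\in(m,m+\delta)$, auxiliary nodes of total supply below $\delta$, and a two-stage preparation with the following properties.

1) The utility of $q$ and the auxiliary sinks lies between $w\min\{z_q,a\}$ and $w\min\{z_q,a\}+\delta$.
2) In the first stage, run while $q$ receives no outside flow, $q$ posts $\pi_1,\dots,\pi_\Delta$. From then on it posts $w$ if $z_q<a$ and $0$ otherwise.
3) In the second stage, run at any later time with the outside flow held at $m$, the postings of $q$ contain $n$ successive pairs $0,w$ as a subsequence.

All readings in the preparation are in order. In particular, spent sinks exist.

*Proof:* We choose $n$ full sources, called helpers, with supplies $\sigma_1=\delta/8,\sigma_2,\dots,\sigma_n$. Given $\sigma_i$, take a tour of helper $i$. At its end, some arc $k_i$ carries flow $\ell_i\le\sigma_i/\Delta$. At the end of block $k_i$, that arc carried flow $h_i\ge\theta\sigma_i>\ell_i$. Put $\sigma_{i+1}=(h_i-\ell_i)/2\le\sigma_i/2$.

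Since $\ell_i+h_{i+1}\le h_i$, the intervals

$$I_i=[\,\ell_1+\dots+\ell_{i-1}+\ell_i,\ \ \ell_1+\dots+\ell_{i-1}+h_i\,]$$

are nested. Let $b$ be the upper end of $I_n$. Then $0<b\le\sigma_1$, every lower end is below $b$, and every upper end is at least $b$.

For a small $\beta>0$, put $a=m+\Delta\beta+b$ and define

$$\Phi_q(z)=\begin{cases}\pi_k&(k-1)\beta\le z<k\beta,\quad1\le k\le\Delta,\\ w&\Delta\beta\le z<a,\\ 0&z\ge a.\end{cases}$$

Attach to $q$ the arc $k_i$ of each helper $i$, as well as $\Delta$ fillers of supply $\beta$. Attach every other arc $l$ of a helper to its own stub of price $\pi_l$. The helpers have total supply at most $\delta/4$. Taking $\beta$ and the stubs small enough gives the bounds on $a$ and on the supply, and property 1.

In the first stage, the fillers of $q$ act one after another. This gives property 2.

In the second stage, the helpers perform their tours one after another, each pausing when its tour ends. Through block $k_i$, helper $i$ reads from $q$ the price $\pi_{k_i}$ posted in the first stage. At the end of that block, $z_q-m-\Delta\beta$ is the upper end of $I_i$, so $q$ posts $0$. The helper reads that posting for the rest of its tour. At the end of the tour, $z_q-m-\Delta\beta$ is the lower end of $I_i$, so $q$ posts $w$. This gives property 3.

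To obtain a spent sink, take $m=0$, run both stages, and then let one more filler, of supply $a$, act on $q$. The total utility is at most $wa+\delta\le2\delta$. ∎

*Lemma 4:* For each $j$, fewer than $\Delta$ names are slow at $j$.

*Proof:* Suppose that $i_1,\dots,i_\Delta$ are distinct names slow at $j$. Use them for full sources of supply $1$. Fix a witnessing sequence for each, and choose $n$ so that all these sequences are constant after the $n$th term.

*Network.* Take another full source $B$, of supply $1/\theta$, and a tour for it. Let $m_l\ge1$ be its flow on arc $l$ at the end of block $l$. Apply Lemma 3 with parameters $(w_j,n,\delta,m_l)$ to obtain a sink $q_l$ and a number $a_l>1$. Attach to $q_l$ both arc $l$ of $B$ and arc $j$ of $i_l$.

Every other arc $k$ of $i_l$ gets its own sink. If entry $k$ of the sequence of $i_l$ is eventually zero, use a spent sink with parameters $(w_k,n,\delta)$. Otherwise $k>j$ and the entry is always $w_k$, and we use the linear utility $w_kz$. Each $i_l$ could send its whole supply to $q_l$, so

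$$U^*\ge\Delta w_j. \tag{11}$$

*Schedule.* Prepare the spent sinks and run the first stage of every $q_l$. Then let $B$ perform its tour. At the end of block $l$, pause $B$ and run the second stage of $q_l$. Through block $l$, source $B$ reads $\pi_l$ from the first stage of $q_l$. For the rest of its tour it reads a $0$ from the second stage.

After the tour, each $i_l$ starts and receives its witnessing sequence. Its first $n$ readings from $q_l$ come from the second stage. Each later one comes from the latest posting of $w_j$ by $q_l$. All readings are in order.

Eventually each $i_l$ sends less than $\theta/2$ to $q_l$. Since $B$ has supply $1/\theta=\Delta\theta/2$, the sinks $q_l$ then receive at most $\Delta\theta+\Delta\delta$ in total. With their auxiliary sinks they contribute at most $\Delta\theta w_j+2\Delta\delta$. Under any flow, the linear sinks contribute at most $\Delta\kappa w_j$ and the spent sinks at most $2\Delta(\Delta-1)\delta$. For $\delta\le\kappa w_j/(2\Delta)$, we conclude that at all late times

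$$U(z)\le\Delta w_j(\theta+2\kappa). \tag{12}$$

*Admissibility.* Assumption 2 can fail only on an arc $(i_l,q_l)$ for which $q_l$ posts $w_j$ finitely often. Let $F$ be the set of these indices $l$. Choose a time $t_0$, after the first $n$ readings of the sources $i_l$, from which every $q_l$ with $l\in F$ always posts $0$. For each $l\in F$, add to $q_l$ a filler of supply $a_l$ that first acts at $t_0$, and let $i_l$ read current prices after $t_0$.

These sinks $q_l$ still post $0$, whatever $i_l$ now does. The other sinks of $i_l$ post constant prices regardless of its flow. By induction on time, no posted price changes anywhere, and no original source other than these $i_l$ changes its flows. The modified schedule is admissible and in order.

Each $q_l$ with $l\in F$ already had its maximum utility from $t_0$ on, and the bounds for linear and spent sinks hold under any flow. So (11) and (12) remain valid. By (10), they contradict the assumed factor. ∎

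### C. Positive prices and strict convexity

The instances above have zero prices, whereas the termination proof in [2] uses positive ones. The following corollary shows that this difference does not account for the loss.

*Corollary 1:* The lower bounds $\Delta^{1/3}$ and $\sqrt{\Delta/2}$ remain valid in each of the following settings.

1) All prices are strictly positive.
2) All costs are strictly convex, and posted prices are rounded down to multiples of a fixed $\rho>0$.

*Proof:* Suppose a scheme has factor $\alpha$ in one of these settings, and let $\alpha<\alpha'$ both lie below the relevant bound. The preceding proofs exclude factor $\alpha'$ using only unit-gain instances whose prices lie in a finite set and which satisfy $\sum_is_i\le CU^*$. The set and the constant $C$ depend only on $\Delta$ and $\alpha'$. Indeed, in Lemma 2 the total supply can be kept below $2s$, and $U^*\ge s$. In the other instances the total supply is bounded in terms of $\Delta$, and $U^*\ge\kappa^\Delta/\Delta$.

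Add $\gamma z$ to every utility in the first setting, and $\gamma(1-e^{-z})$ in the second. In the first setting, each posted price rises by exactly $\gamma$. In the second, for small $\gamma>0$, the new price and the original price round to the same value.

In either setting the new reading is a fixed function of the original one, so the scheme can be simulated on the original instance. The utilities differ by at most $\gamma\sum_is_i\le\gamma CU^*$. For small $\gamma$, the simulation has factor $\alpha'$ on all these instances, a contradiction. ∎

## VI. CONCLUSION

The sinks of asynchronous RAP Auction cannot be reduced to posting unstamped marginal prices. From the zero allocation, deterministic schemes with only this feedback lose a factor of order $\Delta^{1/2}$ when sources act locally, and of order $\Delta^{1/3}$ when they are coordinated. Both orders are attained, and for local sources unlimited memory gains at most a constant factor.

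We have not determined the best factors for randomized schemes, for strictly convex costs with exact prices, for a coordinator with in-order delivery, or for a freely chosen initial allocation.
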